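# A Rank-One Reduction for the Global Landscape of Nonconvex Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the landscape theorem of Li, Lu, Arora, Haupt, Liu, Wang and Zhao for low-rank matrix factorization. The theorem covers the parameter space by explicit regions of negative curvature, directional strong convexity, and large gradient. Our main observation is that, after a rotation, each column of the gradient is at least as long as the gradient of a rank 1 problem. This reduces the hardest estimate to minimizing a cubic in one variable. All curvature estimates follow from a single formula for the Hessian. We recover the theorem with its original regions and constants, except for one inequality, which is false as printed: the gradient bound in the outermost region needs a factor of order $r^{-1/4}$, where $r$ is the rank. We prove the bound with this factor and show that its order is optimal. We also prove the printed bound when the region is defined by the spectral norm.

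## 1 Introduction

We study the factorization of a positive semidefinite matrix $M^*=UU^\top$, where $U\in\mathbb R^{n\times r}$ has rank $r<n$, through the problem

$$\min_{X\in\mathbb R^{n\times r}}\mathcal F(X),\quad\text{where }\mathcal F(X)=\frac14\|XX^\top-M^*\|_F^2. \tag{1}$$

This is the basic instance of the approach of Burer and Monteiro (2003). The objective is nonconvex, and it is unchanged when $X$ is multiplied on the right by an orthogonal matrix.

The stationary points of such problems have long been understood; see Baldi and Hornik (1989) and the survey of Zhang et al. (2020). Convergence rates for algorithms such as noisy gradient descent (Ge et al., 2015) require estimates at all other points too. The main landscape theorem of Li et al. (2019, Theorem 4) provides them on three explicit regions.

($\mathcal R_1$) Where $X$ is nearly rank deficient, the Hessian has a negative eigenvalue.

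($\mathcal R_2$) Where $X$ is near a global minimum, the Hessian is positive on a specified subspace.

($\mathcal R_3$) Everywhere else, the gradient is large.

Their argument uses the Hessian in Kronecker form, a case analysis near the saddle points, the eigenvectors of an auxiliary $nr\times nr$ matrix, and a variant of a distance inequality of Tu et al. (2016).

Several related analyses are available. Zhu et al. (2021) treat rectangular matrices, with a regularity condition in place of the local Hessian bound. Luo and García Trillos (2022) obtain a three-region theorem on the quotient manifold. The shortest argument we know for a quantitative landscape result is that of Ge et al. (2017); see also Jin et al. (2017). It shows that a point far from the minima has either a large gradient or negative curvature. It does not decide which alternative holds at a given point, so it does not yield the statements on $\mathcal R_1$ and $\mathcal R_3$.

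Our proof uses the symmetry twice. We rotate both $X$ and $U$ so that $U^\top X$ becomes diagonal. The interaction between different columns can then only increase the norm of the gradient, and it suffices to treat two vectors. To our knowledge this reduction is new. The only background needed is the singular value decomposition (SVD) and standard norm inequalities.

Two clauses of the original statement need care. Its subspace in $\mathcal R_2$ is defined ambiguously, and we cover both the subspace described in its text and the one used in its proof. Its last gradient inequality fails for every $r\ge2$, and we prove corrected forms of it. All numbered references to Li et al. (2019) are to the arXiv version. Their applications to matrix sensing are not considered here.

Section 2 presents the two tools. Section 3 states the rank 1 estimate, the theorem, and the counterexample. Section 4 compares the proof with earlier ones. The proofs are collected in the Appendix.

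**Notation.** We write $\mathcal O_r$ for the set of $r\times r$ orthogonal matrices and $\sigma_i(A)$ for the $i$-th largest singular value of $A$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The Frobenius norm $\|\cdot\|_F$ comes from $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. For square $B$, let $\mathrm{sym}(B)=(B+B^\top)/2$, so that $\|\mathrm{sym}(B)\|_F\le\|B\|_F$. We abbreviate

$$\sigma=\sigma_r(U)\quad\text{and}\quad d(X)=\min_{\Psi\in\mathcal O_r}\|X-U\Psi\|_2 .$$

## 2 Generic Tools for the Gradient and the Hessian

### 2.1 Reduce the Gradient to Rank 1

The gradient of (1) is $\nabla\mathcal F(X)=(XX^\top-UU^\top)X$. For vectors $x,u\in\mathbb R^n$, we denote its rank 1 counterpart by

$$h(x,u)=(xx^\top-uu^\top)x .$$

**Definition 1.** The pair $(X,U)$ is ***aligned*** if $U^\top X$ is diagonal with nonnegative entries.

Every pair can be aligned. Take an SVD $U^\top X=APB^\top$ and replace $(X,U)$ by $(XB,UA)$. This leaves $M^*$ unchanged and multiplies the gradient on the right by $B$. It therefore preserves $\|\nabla\mathcal F(X)\|_F$, as well as $d(X)$ and the singular values of $X$ and $U$. The following lemma is proved in Appendix A.1.

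**Lemma 1** (Rank-One Reduction). Let $(X,U)$ be aligned, and let $x_i$, $u_i$ and $g_i$ be the $i$-th columns of $X$, $U$ and $\nabla\mathcal F(X)$. Then $\|g_i\|_2\ge\|h(x_i,u_i)\|_2$ for every $i$.

### 2.2 Quadratic Form of the Hessian

We regard the Hessian as a symmetric operator on $\mathbb R^{n\times r}$ and set $Q_X(Z)=\langle Z,\nabla^2\mathcal F(X)Z\rangle$. In vector notation this is $z^\top\nabla^2\mathcal F(X)z$ with $z=\mathrm{vec}(Z)$. The following form of the standard Hessian formula is verified in Appendix A.2.

**Lemma 2.** For all $X,Z\in\mathbb R^{n\times r}$,

$$Q_X(Z)=\|ZX^\top\|_F^2+2\|\mathrm{sym}(X^\top Z)\|_F^2-\|U^\top Z\|_F^2. \tag{2}$$

## 3 The Landscape of Low-Rank Matrix Factorization

### 3.1 Warm-up: The Gradient in Rank 1

By Lemma 1, we need only one fact about vectors: away from the origin, the rank 1 gradient is either large or controls the distance to the minimum. It is proved in Appendix B.

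**Lemma 3.** Suppose $\|u\|_2\ge\sigma$, $\|x\|_2>\sigma/2$ and $u^\top x\ge0$. Then

$$\|h(x,u)\|_2>\frac{\sigma^3}{8}\qquad\text{or}\qquad\|h(x,u)\|_2\ge\frac89\sigma^2\|x-u\|_2 .$$

### 3.2 Arbitrary Rank

Let $\mathcal U=\{U\Psi\mid\Psi\in\mathcal O_r\}$. Let $\mathcal X$ be the set of matrices $\Phi\Sigma_2\Theta_2$ such that $U=\Phi\Sigma_1\Theta_1$ is a compact SVD, $\Theta_2\in\mathcal O_r$, and $\Sigma_2$ is obtained from $\Sigma_1$ by setting a subset of the diagonal entries to zero. The choice $\Sigma_2=\Sigma_1$ gives $\mathcal U$. A stationary point is a *strict saddle point* if its Hessian has a negative eigenvalue and it is not a local maximum.

**Theorem 1** (Li et al., 2019, Theorem 4, with the bound on $\mathcal R_3''$ corrected). The space $\mathbb R^{n\times r}$ is covered by the regions

$$\begin{aligned}
\mathcal R_1&=\Big\{X\ \Big|\ \sigma_r(X)\le\tfrac{\sigma}{2},\ \|XX^\top\|_F\le4\|M^*\|_F\Big\},\\
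\mathcal R_2&=\Big\{X\ \Big|\ d(X)\le\tfrac{\sigma^2}{8\sigma_1(U)}\Big\},\\
\mathcal R_3'&=\Big\{X\ \Big|\ \sigma_r(X)>\tfrac{\sigma}{2},\ d(X)>\tfrac{\sigma^2}{8\sigma_1(U)},\ \|XX^\top\|_F\le4\|M^*\|_F\Big\},\\
\mathcal R_3''&=\Big\{X\ \Big|\ \|XX^\top\|_F>4\|M^*\|_F\Big\},
\end{aligned}$$

and $\mathcal F$ has the following properties.

**(p1)** The set of stationary points is $\mathcal X$.

**(p2)** Each $X\in\mathcal X\setminus\mathcal U$ is a strict saddle point, with $\lambda_{\min}(\nabla^2\mathcal F(X))\le-\lambda_{\max}^2(\Sigma_1-\Sigma_2)$. On $\mathcal R_1$,

$$\lambda_{\min}(\nabla^2\mathcal F(X))\le-\frac{\sigma^2}{4}.$$

**(p3)** Each $X\in\mathcal U$ is a global minimum. Its Hessian has exactly $r(r-1)/2$ zero eigenvalues, and all its other eigenvalues are at least $\sigma^2$. For $X\in\mathcal R_2$, let $\Psi_X$ attain $d(X)$ and put $E=X-U\Psi_X$. Then

$$Q_X(Z)\ge\frac{\sigma^2}{5}\|Z\|_F^2$$

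under either of the following conditions:

- (a) $Z$ is orthogonal to all eigenvectors of $\nabla^2\mathcal F(E)$ with negative eigenvalues;
- (b) $(U\Psi_X)^\top Z$ is symmetric.

**(p4)** The gradient satisfies

$$\|\nabla\mathcal F(X)\|_F>\frac{\sigma^4}{9\sigma_1(U)}\ \text{ on }\mathcal R_3',\qquad\|\nabla\mathcal F(X)\|_F>\frac34\,r^{-1/4}\sigma_1^3(X)\ \text{ on }\mathcal R_3''.$$

If the spectral norm replaces the Frobenius norm in the definitions of the regions, then all these statements hold without the factor $r^{-1/4}$.

The proof is in Appendix C.

**Remark 1.** Li et al. describe the excluded directions in (p3) as the negative eigenspace of "$\nabla^2\mathcal F(K_E)$". The text after their theorem sets $K_E=X-U\Psi_X$, which gives condition (a). Their Appendix C.3 works instead with directions that satisfy (b) and a further constraint. Theorem 1 covers both. Condition (b) defines a subspace of dimension $nr-r(r-1)/2$, which is the number of directions they claim.

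Their equation (10) also uses $K_E$ for a block matrix that is quadratic in $E$. Excluding only the negative eigenspace of that matrix cannot suffice when $r\ge2$: at $X=U$ it excludes nothing, while the Hessian is singular.

### 3.3 The Outermost Region

Li et al. state the bound on $\mathcal R_3''$ with the Frobenius norm and without the factor $r^{-1/4}$. The next proposition, proved in Appendix D, shows that this version is false and that no constant independent of $r$ repairs it.

**Proposition 1.** For every $r\ge2$, there exist $U$ and $X\in\mathcal R_3''$ with $\|\nabla\mathcal F(X)\|_F<\frac34\sigma_1^3(X)$. For every $r\ge17$, there exist $U$ and $X\in\mathcal R_3''$ with $\|\nabla\mathcal F(X)\|_F<8(r-1)^{-1/4}\sigma_1^3(X)$.

## 4 Discussion

### 4.1 Comparison with Earlier Proofs

The main difference concerns $\mathcal R_3'$. Earlier arguments pass through the residual $XX^\top-M^*$. For the difference $\Delta$ between $X$ and its nearest minimum in Frobenius norm, Ge et al. (2017) use the two matrix inequalities

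$$\|\Delta\Delta^\top\|_F^2\le2\|XX^\top-M^*\|_F^2,\qquad 2(\sqrt2-1)\sigma^2\|\Delta\|_F^2\le\|XX^\top-M^*\|_F^2,$$

the second of which is due to Tu et al. (2016).

Li et al. combine a spectral variant of the second inequality with $\|\nabla\mathcal F(X)\|_F\ge\sigma_r(X)\|XX^\top-M^*\|_2$, their equation (23). That step fails for tall matrices. For $r=1$, $x\perp u$, $\|u\|_2=1$ and $\|x\|_2=0.6$, it would give $0.216\ge0.6$. Lemmas 1 and 3 compare the gradient with the distance directly. They need none of these inequalities, and they show that the stated constant $1/9$ is nevertheless correct.

For the Hessian, a dimension count replaces the case analysis on $\mathcal R_1$. A comparison of the last two terms of (2) replaces the eigenvector constructions on $\mathcal R_2$.

Several ingredients are borrowed:

- The alignment is the classical Procrustes construction (Schönemann, 1966), used for this problem by Tu et al. (2016).
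- Rank 1 test directions for negative curvature are used by Li et al. The dimension count that selects ours is the one in the Courant–Fischer theorem.
- Condition (b) defines the horizontal space at $U\Psi_X$, as in Journée et al. (2010) and Luo and García Trillos (2022).
- Treating large $X$ in both norms, and pairing the gradient with $X$, follow Zhu et al. (2021).
- The proof of (p1) is the standard one.

### 4.2 Removing the Condition Number

Inequalities (5)–(7) below give more than Theorem 1 states. The radius $\sigma^2/(8\sigma_1(U))$ in $\mathcal R_2$ and $\mathcal R_3'$ can be enlarged to $\sigma/4$. The bound in (p3) then holds with $3/8$ in place of $1/5$, and the gradient norm on $\mathcal R_3'$ exceeds $\sigma^3/8$.

They also give a strict saddle property for (1) in the form used by Ge et al. (2017). By (5) and (7), if $\|\nabla\mathcal F(X)\|_F\le\delta\le\sigma^3/8$, then either $\lambda_{\min}(\nabla^2\mathcal F(X))\le-\sigma^2/4$, or $X$ lies within Frobenius distance $9\delta/(8\sigma^2)$ of $\mathcal U$.

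# A Proofs of the Lemmas in Section 2

## A.1 Proof of Lemma 1

Alignment gives $u_j^\top x_i=u_i^\top x_j=0$ for $j\ne i$. Hence

$$g_i=\underbrace{\|x_i\|_2^2\,x_i-(u_i^\top x_i)\,u_i}_{h(x_i,u_i)}\;+\;\sum_{j\ne i}(x_j^\top x_i)\,x_j .$$

The inner product of the two parts is $\|x_i\|_2^2\sum_{j\ne i}(x_j^\top x_i)^2\ge0$. Therefore $\|g_i\|_2\ge\|h(x_i,u_i)\|_2$. ∎

## A.2 Proof of Lemma 2

Differentiating the gradient in the direction $Z$ gives

$$\nabla^2\mathcal F(X)Z=ZX^\top X+XZ^\top X+(XX^\top-UU^\top)Z. \tag{3}$$

Take the inner product with $Z$, and use $\langle B,B^\top\rangle+\|B\|_F^2=2\|\mathrm{sym}(B)\|_F^2$ for $B=X^\top Z$. ∎

# B Proof of Lemma 3

By scaling, assume $\sigma=1$. Put $a=\|x\|_2^2>1/4$ and $p=u^\top x\ge0$. Then

$$h=h(x,u)=ax-pu=(xx^\top+pI)(x-u).$$

Since $xx^\top+pI\succeq pI$, we have $\|h\|_2\ge p\|x-u\|_2$. This settles the case $p\ge8/9$.

Otherwise $p^2<4/5$, and we use

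$$\|h\|_2^2=a^3-2ap^2+p^2\|u\|_2^2\ge a^3-p^2(2a-1).$$

For $a\le1/2$, the right side is at least $a^3>1/64$. For $a>1/2$, it is at least $a^3-\frac45(2a-1)$. On $a>0$ this cubic is smallest at $a=\sqrt{8/15}$, where it equals $\frac45-2(\frac8{15})^{3/2}>0.02>1/64$. ∎

# C Proof of Theorem 1

A point outside $\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3''$ lies in $\mathcal R_3'$ by definition, so the regions cover the space. We take the four properties in turn. The upper bound on $\|XX^\top\|_F$ in $\mathcal R_1$ and $\mathcal R_3'$ is never used, so the choice of norm matters only for $\mathcal R_3''$.

## C.1 Proof of (p1)

For $X\in\mathcal X$, we have $\nabla\mathcal F(X)=\Phi(\Sigma_2^2-\Sigma_1^2)\Sigma_2\Theta_2=0$.

Conversely, let $X=\sum_is_iy_iw_i^\top$ be an SVD of a stationary point. Then $\nabla\mathcal F(X)w_i=0$ gives $M^*y_i=s_i^2y_i$ whenever $s_i>0$. Complete these $y_i$ to an orthonormal eigenbasis $\Phi$ of $M^*$ on its range. This is a basis of left singular vectors of $U$, so $X\in\mathcal X$.

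## C.2 Proof of (p2)

For unit vectors $v\in\mathbb R^n$ and $w\in\mathbb R^r$, formula (2) with $Z=vw^\top$ gives

$$\lambda_{\min}(\nabla^2\mathcal F(X))\le\|Xw\|_2^2+2\|X^\top v\|_2^2-\|U^\top v\|_2^2. \tag{4}$$

Given any $X$, choose $w$ with $\|Xw\|_2=\sigma_r(X)$. The range of $U$ has dimension $r$, so it contains a unit vector $v$ orthogonal to the first $r-1$ left singular vectors of $X$. Then $\|X^\top v\|_2\le\sigma_r(X)$ and $\|U^\top v\|_2\ge\sigma$. Thus

$$\lambda_{\min}(\nabla^2\mathcal F(X))\le3\sigma_r^2(X)-\sigma^2, \tag{5}$$

which is at most $-\sigma^2/4$ on $\mathcal R_1$.

For $X=\Phi\Sigma_2\Theta_2\in\mathcal X\setminus\mathcal U$, let $j$ index the largest diagonal entry of $\Sigma_1-\Sigma_2$. Take $v$ and $w$ to be the $j$-th columns of $\Phi$ and $\Theta_2^\top$. Then $Xw=0$ and $X^\top v=0$, so the right side of (4) equals $-\lambda_{\max}^2(\Sigma_1-\Sigma_2)<0$. Finally, for a unit vector $y$ orthogonal to the range of $U$, we have $\mathcal F(X+tyw^\top)=\mathcal F(X)+t^4/4$. Hence $X$ is not a local maximum.

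## C.3 Proof of (p3)

Replace $U$ by $U\Psi_X$, which does not change $\mathcal F$. Then $X=U+E$, with $\varepsilon=\|E\|_2\le\sigma/8$. Let $\|Z\|_F=1$. We claim that either condition implies

$$\|U^\top Z\|_F^2\le2\|\mathrm{sym}(X^\top Z)\|_F^2+3\varepsilon^2 .$$

Under (a), formula (2) at the point $E$ gives $0\le Q_E(Z)\le3\varepsilon^2-\|U^\top Z\|_F^2$. Under (b), we have $U^\top Z=\mathrm{sym}(X^\top Z)-\mathrm{sym}(E^\top Z)$, and we apply $\|A-B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$. This proves the claim.

Substituting the claim into (2) yields

$$Q_X(Z)\ge\sigma_r^2(X)-3\varepsilon^2\ge(\sigma-\varepsilon)^2-3\varepsilon^2, \tag{6}$$

which is at least $\frac{46}{64}\sigma^2>\frac15\sigma^2$.

Now let $X=U$. This is a global minimum because $\mathcal F(U)=0$. By (3), the Hessian vanishes on $\{U\Omega\mid\Omega^\top=-\Omega\}$, a space of dimension $r(r-1)/2$. The orthogonal complement of this space is given by (b), and there (6) with $\varepsilon=0$ reads $Q_U(Z)\ge\sigma^2$. This proves the statement about the eigenvalues.

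## C.4 Proof of (p4)

**Part 1.** Suppose $\sigma_r(X)>\sigma/2$, and align $(X,U)$. Each pair of columns satisfies $\|x_i\|_2\ge\sigma_r(X)>\sigma/2$, $\|u_i\|_2\ge\sigma$ and $u_i^\top x_i\ge0$. By Lemmas 1 and 3, either some $\|g_i\|_2$ exceeds $\sigma^3/8$, or $\|g_i\|_2\ge\frac89\sigma^2\|x_i-u_i\|_2$ for all $i$. Hence

$$\|\nabla\mathcal F(X)\|_F>\frac{\sigma^3}{8}\qquad\text{or}\qquad\|\nabla\mathcal F(X)\|_F\ge\frac89\sigma^2\|X-U\|_F. \tag{7}$$

On $\mathcal R_3'$ we have $\|X-U\|_F\ge d(X)>\sigma^2/(8\sigma_1(U))$. Both alternatives therefore give $\|\nabla\mathcal F(X)\|_F>\sigma^4/(9\sigma_1(U))$.

**Part 2.** Suppose $N=\|XX^\top\|_F>4\|M^*\|_F$. Then

$$\|\nabla\mathcal F(X)\|_F\|X\|_F\ge\langle\nabla\mathcal F(X),X\rangle=N^2-\langle M^*,XX^\top\rangle>\frac34N^2 .$$

Since $\|X\|_F^2\le\sqrt r\,N$ and $N\ge\sigma_1^2(X)$, we obtain $\|\nabla\mathcal F(X)\|_F>\frac34r^{-1/4}\sigma_1^3(X)$.

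If instead $\|XX^\top\|_2>4\|M^*\|_2$, then

$$\|\nabla\mathcal F(X)\|_F\ge\|XX^\top X\|_2-\|M^*\|_2\|X\|_2>\frac34\sigma_1^3(X).\qquad∎$$

# D Proof of Proposition 1

Let $X$ and $U$ be $n\times r$ diagonal matrices with entries $\sqrt{t_i}$ and $\sqrt{m_i}$, where $t_1=1$, $0\le t_i\le1$ and $m_i>0$. Then $\sigma_1(X)=1$, and

$$\|\nabla\mathcal F(X)\|_F^2=\sum_it_i(t_i-m_i)^2,\qquad X\in\mathcal R_3''\iff\|t\|_2^2>16\|m\|_2^2 .$$

For $r=2$, take $t=(1,\,0.1)$ and $m=(0.251,\,0.01)$. Then $\|t\|_2^2=1.01>1.009616=16\|m\|_2^2$, while $\|\nabla\mathcal F(X)\|_F^2=0.561811<9/16$. For $r>2$, append entries $t_i=0$ and sufficiently small $m_i>0$.

For $r\ge17$, put $\tau=4/\sqrt{r-1}\le1$, and take $t=(1,\tau,\dots,\tau)$ and $m=(1,\tau/20,\dots,\tau/20)$. Then $\|t\|_2^2=17>16.64=16\|m\|_2^2$, while

$$\|\nabla\mathcal F(X)\|_F^2<(r-1)\tau^3=\frac{64}{\sqrt{r-1}}.\qquad∎$$
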